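\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Phibar}{\overline{\Phi}}
\newcommand{\dfwd}{\delta_{\mathrm{fwd}}}
\newcommand{\drev}{\delta_{\mathrm{rev}}}
\newcommand{\dG}{\delta_{\mathrm{G}}}

\begin{document}

\title{Exact Simulation for Monte Carlo Privacy Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
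Monte Carlo accounting chooses the noise for amplified DP matrix factorization by testing each candidate noise multiplier and adding the error of the test to $\delta$. We show that the noise multiplier can instead be \textit{sampled}. Along any sequence of mechanisms related by post-processing, such as a sweep over Gaussian noise levels, the hockey-stick divergence is the distribution function of a random level. This level can be drawn exactly, given likelihood ratios and samplers for the post-processing and its reverse. From $n$ samples, our calibrator returns, exactly in distribution, what an exact accountant would return for a $\mathrm{Beta}(k,n+1-k)$ target. Calibrating in both directions and then training is $(\epsilon,k/(n+1))$-DP end to end. Among black-box procedures with $n$ samples, the calibrator is minimax optimal in the limit of many candidates, with no loss in the constant, for every concave increasing utility of the realized $\delta$.

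To beat the black-box cost for Gaussian mixtures, we prove importance sampling bounds that capture amplification. For stretch factors at least $2$, they include a second-moment bound requested by Andrew and Ganesh. For one epoch of balls-in-bins sampling with $T$ batches, a Toeplitz strategy of fixed bandwidth, fixed $\epsilon$, and $T^{-O(1)}\le\delta\le 1/T$, calibration takes $\mathrm{polylog}(1/\delta)$ samples, where their protocol takes $\Omega(\log(1/\delta)/\delta)$.
\end{abstract}

\section{Introduction and Motivation}

Private training benefits both from correlated noise, as in \textit{DP matrix factorization} (DP-MF) \citep{denisov2022}, and from randomized batches. The privacy of the combination is governed by a high-dimensional Gaussian mixture. Fast and tight deterministic accounting is available for independent noise \citep{feldman2026}, and deterministic upper bounds are available for correlated noise \citep{schuchardt2026}, but the best combinations in use rely on \textit{Monte Carlo accounting} \citep{wang2023,choquettechoo2025,dong2026,mckenna2026}.

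The goal of this accounting is \textit{calibration}: finding the least noise that meets a target $(\epsilon,\delta)$. Current protocols estimate $\delta$ at each candidate noise level and run a hypothesis test. \citet{andrew2026} reduce the cost of the test by importance sampling. Their sample count per candidate is approximately
\begin{equation}\label{eq:old}
\frac{B}{\delta_{\text{base}}}\cdot\frac{\ln(1/\delta_{\text{base}})}{\tau-1-\ln\tau},
\end{equation}
where $B$ bounds the weighted samples, $\delta_{\text{base}}$ is the test threshold, and the reported $\delta$ is at least $\tau\delta_{\text{base}}$. The second factor pays for the test. The first is large because their $B$ is unaffected by amplification. In their experiments, certifying $\delta$ takes up to $10^4$ times as many samples as estimating it.

In this work, we replace the test by an exact simulation. The simplest version is as follows. Start at a low noise level and draw $n$ outputs, each at the current level. Mark each output as a violation with probability $(1-e^{\epsilon-\ell})_+$, where $\ell$ is its privacy loss. When a violation occurs, add noise to that output, raising the current level, until the violation is \textit{annihilated} by a rule we give. The final level has expected divergence $1/(n+1)$, up to rounding to the grid of candidates. More is true: in terms of $\delta$, the law of the answer is known exactly and is the same for every mechanism. This lets us identify the best possible black-box calibrator. We then show that outputs at which the posterior mean of the signal is small contribute little to $\delta$, and that on all other outputs importance weights are much smaller than $B$.

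\cref{sec:background} reviews the setting. \cref{sec:sampling} shows that the divergence is a distribution function we can sample from. \cref{sec:algorithm} turns this into a calibrator (\cref{thm:main}), and \cref{sec:lower} proves its optimality (\cref{thm:lower}). \cref{sec:envelopes} gives the new support bounds (\cref{thm:envelope}), and \cref{sec:banded} works out the resulting sample complexity for banded matrices.

\section{Background}\label{sec:background}

\subsection{DP-MF}

Fix $\epsilon>0$ and write $H(P,Q)=\int(P-e^\epsilon Q)_+$ for the hockey-stick divergence. Let $\calM_\sigma$ be DP-MF with a nonnegative lower-triangular strategy matrix $\bfC$ and noise multiplier $\sigma$, where examples choose their participation patterns i.i.d. If pattern $\mathbf{x}_i$ has probability $\pi_i>0$, its \textit{mode} is $\bfc_i=\bfC\mathbf{x}_i$. Put
\[
P=\sum_{i\in[T]}\pi_i\,\calN(\bfc_i,\sigma^2\I),\qquad Q=\calN(\mathbf{0},\sigma^2\I),\qquad \dfwd=H(P,Q),\qquad \drev=H(Q,P).
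\]
\citet[Lemma 4.5]{choquettechoo2024} show that if $D'$ is $D$ with one example zeroed out, then
\begin{equation}\label{eq:dominate}
H(\calM_\sigma(D),\calM_\sigma(D'))\le\dfwd,\qquad H(\calM_\sigma(D'),\calM_\sigma(D))\le\drev.
\end{equation}
Balls-in-bins sampling has one equally likely mode per batch of an epoch. Other schemes have exponentially many modes, with $P/Q$ computed by dynamic programming \citep{dong2026,mckenna2026}.

\subsection{Monte Carlo Accounting and Importance Sampling}

Plain Monte Carlo averages $(1-e^\epsilon Q(y)/P(y))_+$ over $y\sim P$. The resulting guarantees are \textit{end to end}: they cover the random calibration together with the mechanism it selects \citep{wang2023,dong2026}. Ours are of the same kind.

Importance sampling was used for accounting by \citet{wang2023} and \citet{chua2025}. For DP-MF, \citet{andrew2026} draw $y$ from the stretched mixture $R=\sum_i\pi_i\calN(\alpha\bfc_i,\sigma^2\I)$ with $\alpha>1$. They show that the estimator $Y=(P-e^\epsilon Q)_+/R$ is at most
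\[
B_{\kappa,\epsilon}(\alpha)=\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\exp\Big(\frac{\kappa\alpha(\alpha-1)}{2}-(\alpha-1)\epsilon\Big),\qquad \kappa=\max_i\frac{\|\bfc_i\|^2}{\sigma^2}.
\]

\subsection{Gaussian Rearrangement}\label{sec:rearrange}

Let $Z$ be a standard normal variable and $\Phibar(z)=\Pr[Z>z]$. We use the following classical fact. If $f$ is a finite convex function of a standard Gaussian vector, then $f$ has the law of $\psi(Z)$ for a nondecreasing convex $\psi$ \citep{ehrhard1983}. If $f$ is also $\mu$-Lipschitz, then so is $\psi$, by Gaussian isoperimetry \citep{borell1975}. We write
\[
\dG(\mu,\epsilon)=H(\calN(\mu,1),\calN(0,1))=\Phibar(\epsilon/\mu-\mu/2)-e^\epsilon\,\Phibar(\epsilon/\mu+\mu/2).
\]

\section{Exact Sampling and Analysis}\label{sec:sampling}

A \textit{chain} is a sequence of pairs $(P_j,Q_j)$, $j=0,\dots,M$, with $P_0=Q_0$ and Markov kernels $K_j$ such that $P_{j-1}=P_jK_j$ and $Q_{j-1}=Q_jK_j$. Level $0$ releases nothing, and higher levels are less private. Define
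\[
x_j=e^\epsilon Q_j/P_j\in[0,\infty],\qquad \nu_j=(P_j-e^\epsilon Q_j)_+,\qquad \lambda_j=P_j(x_j<1).
\]
We call $\nu_j$ the \textit{excess measure}. Its total mass is $\delta_j=H(P_j,Q_j)$, and $0=\delta_0\le\dots\le\delta_M$ by data processing. Let $\bar K_j$ be the reverse kernel under $Q$, so that
\[
Q_j(dy)\,K_j(y,dz)=Q_{j-1}(dz)\,\bar K_j(z,dy).
\]
We assume that we can evaluate $x_j$ and sample from $P_j$, $K_j$ and $\bar K_j$. Arithmetic is exact.

For DP-MF, take any grid $\sigma_1>\dots>\sigma_M$. The kernel $K_1$ erases its input, and for $j\ge2$ the kernel $K_j$ adds Gaussian noise of variance $\sigma_{j-1}^2-\sigma_j^2$. In the forward direction,
\[
\bar K_j(z,\cdot)=\calN\big(sz,\ (1-s)\sigma_j^2\I\big),\qquad s=\sigma_j^2/\sigma_{j-1}^2 .
\]
In the reverse direction $P$ and $Q$ trade places. Then $\bar K_j$ draws a mode $\bfc$ from its posterior given $z$ and uses the mean $\bfc+s(z-\bfc)$. For balls-in-bins this costs one likelihood evaluation.

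Suppose a particle is distributed according to $\nu_j$. Applying $K_j$ does not produce $\nu_{j-1}$, because some of the positive part of $P_j-e^\epsilon Q_j$ is cancelled by the negative part. The fraction that is cancelled involves an intractable integral. \cref{alg:step} performs the cancellation without evaluating it, by searching for a negative particle that could have landed at the same point. Its loop is the two-coin Bernoulli factory of \citet{goncalves2017}.

\begin{algorithm}[H]
\caption{$\textsc{Step}_j(y)$: move a particle from level $j$ to level $j-1$}
\label{alg:step}
\begin{algorithmic}[1]
\State Draw $z\sim K_j(y,\cdot)$ and set $x\gets x_{j-1}(z)$
\If{$x\ge1$} \Return dead \EndIf
\Loop
\State With probability $1-x$, \Return $z$
\State Draw $y'\sim\bar K_j(z,\cdot)$
\State With probability $(1-1/x_j(y'))_+$, \Return dead
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Annihilation]\label{lem:step}
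$\textsc{Step}_j$, viewed as a sub-Markov kernel, maps $\nu_j$ to $\nu_{j-1}$. Its expected number of loop iterations, integrated against $\nu_j$, is $\lambda_{j-1}$.
\end{lemma}
\begin{proof}
The negative part of $P_j-e^\epsilon Q_j$ is $\bar\nu_j=e^\epsilon(1-1/x_j)_+\,Q_j$. By the definition of $\bar K_j$,
\[
\bar\nu_jK_j=e^\epsilon\beta\,Q_{j-1},\qquad\text{where}\quad \beta(z)=\int(1-1/x_j(y'))_+\,\bar K_j(z,dy').
\]
On the set where $x=x_{j-1}(z)<1$ we have $e^\epsilon Q_{j-1}=xP_{j-1}$. On this set, therefore,
\[
\nu_jK_j=P_{j-1}-e^\epsilon Q_{j-1}+\bar\nu_jK_j=(1-x+x\beta)\,P_{j-1}.
\]
Each iteration returns $z$ with probability $1-x$ and kills the particle with probability $x\beta$. So the particle survives with probability $(1-x)/(1-x+x\beta)$, and the expected number of iterations is $1/(1-x+x\beta)$. Multiplying these by $\nu_jK_j$ gives $(1-x)P_{j-1}$ and $P_{j-1}$ on $\{x<1\}$. The first measure is $\nu_{j-1}$, and the second has mass $\lambda_{j-1}$.
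\end{proof}

Now draw $y\sim P_M$, keep it with probability $(1-x_M(y))_+$, and apply $\textsc{Step}$ until it dies. Let $g$ be the lowest level at which it was alive, with $g=M+1$ if it was not kept. Since $x_0=e^\epsilon>1$, we have $g\ge1$. By induction on \cref{lem:step},
\begin{equation}\label{eq:cdf}
\Pr[g\le j]=\delta_j\qquad\text{simultaneously for all } j\le M.
\end{equation}
Calibration is thus the problem of finding a quantile of a variable that we can sample. The usual summand $(1-x_j)_+$ does not give this, because the privacy loss of a single output can go up when noise is added.

\paragraph{Continuous noise levels.} Identity \eqref{eq:cdf} was suggested by the formula of \citet{madan2008}, which expresses the price of a put option on a continuous martingale as the distribution function of a last passage time. Under the Brownian coupling of noise levels \citep{whitehouse2022}, their time corresponds to the last value of $1/\sigma^2$ at which the privacy loss equals $\epsilon$. \cref{lem:step} is a discrete counterpart that needs no continuity and no simulation of paths.

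\section{Monte Carlo Calibration Algorithm}\label{sec:algorithm}

An \textit{envelope with defect $\rho$} at level $j$ is a number $B_j\in(0,1]$ and a distribution $R_j$ such that $\int(\nu_j-B_jR_j)_+\le\rho$. The \textit{plain} envelope $(1,P_j)$ has defect $0$. So does any importance sampler together with a support bound $B_j\le1$. \cref{alg:calibrate} tracks the $k$ smallest values of $g$, and follows a particle only if it can enter this list.

\begin{algorithm}[H]
\caption{Calibration by annihilation}
\label{alg:calibrate}
\begin{algorithmic}[1]
\Require Integers $1\le k\le n$, a chain, envelopes $(B_j,R_j)$
\State $S\gets$ a list of $k$ copies of $M+1$
\For{$i=1,\dots,n$}
\State $j\gets\max S-1$; if $j=0$, \Return $0$
\State With probability $1-B_j$, skip to the next round
\State Draw $y\sim R_j$ and accept it with probability $\min\{1,\nu_j(y)/(B_jR_j(y))\}$
\If{$y$ is accepted}
\State Apply $\textsc{Step}_j,\textsc{Step}_{j-1},\dots$ until it dies; let $g$ be the lowest level at which it was alive
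\State Replace one largest entry of $S$ by $g$
\EndIf
\EndFor
\State \Return $J=\max S-1$
\end{algorithmic}
\end{algorithm}

A run of skipped rounds can be simulated with one geometric variable, so the running time depends on the number of draws and not on $n$. Let $J^*(t)=\max\{j:\delta_j\le t\}$ be the answer that an exact accountant gives for the target $t$.

\begin{theorem}[Exact calibration]\label{thm:main}
Suppose all envelopes have defect $\rho$. The output of \cref{alg:calibrate} can be coupled with $U\sim\mathrm{Beta}(k,n+1-k)$ so that
\[
J^*(U)\le J\le J^*(U+\rho).
\]
In particular $\E[\delta_J]\le k/(n+1)+\rho$. If $\rho=0$, then $J$ has exactly the law of $J^*(U)$.
\end{theorem}
\begin{proof}
In a round at level $j$, the accepted particle has law $\min\{\nu_j,B_jR_j\}$. This is $\nu_j$ minus a nonnegative measure of mass at most $\rho$. For $l\le j$, let $\delta_{j,l}$ be the probability that the round produces a particle with $g\le l$. By \cref{lem:step},
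\[
\delta_l-\rho\le\delta_{j,l}\le\delta_l .
\]
Since $\delta_{j,l}$ is nondecreasing in $l$, we can realize the evolution of $S$ using independent uniform variables $\xi_1,\dots,\xi_n$: round $i$ produces $g\le l$ exactly when $\xi_i<\delta_{j,l}$. Let $U$ be the $k$th smallest $\xi_i$. It has the stated Beta law, with mean $k/(n+1)$.

Fix $l\ge1$. While the current level is at least $l$, every new $g$ replaces an entry larger than $l$. So the level drops below $l$ exactly when the $k$th particle with $g\le l$ is produced. Until then, round $i$ produces such a particle if $\xi_i<\delta_l-\rho$, and only if $\xi_i<\delta_l$. Hence $\delta_l\le U$ implies $J\ge l$, and $\delta_l>U+\rho$ implies $J<l$.
\end{proof}

\begin{corollary}[End-to-end privacy]\label{cor:privacy}
Run \cref{alg:calibrate} on the forward and the reverse chain of DP-MF, with envelopes of defect $\rho$. Let $J$ be the smaller output. Publishing $J$ and the output of $\calM_{\sigma_J}$ (nothing if $J=0$) is $(\epsilon,k/(n+1)+\rho)$-DP.
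\end{corollary}
\begin{proof}
$J$ is independent of the data, so the divergence of the published pair is the expectation over $J$ of the divergence of $\calM_{\sigma_J}$. Apply \eqref{eq:dominate} and \cref{thm:main} to each direction separately. Lowering the level cannot increase either divergence.
\end{proof}

A direction whose divergence is known to be at most the target at every level needs no run. The same proof handles finitely many targets $(\epsilon_t,\delta_t)$ at once, with no union bound: run the calibrator for each and take the lowest level. Also $\Pr[J=0]\le n\delta_1$ in each run, which is negligible if $\sigma_1$ is large.

Using an order statistic to control an expected risk goes back to \citet{wilks1941}, and conformal risk control \citep{angelopoulos2024} extends it to losses that are monotone sample by sample. \citet{huber2017} gave a Monte Carlo estimate of a single probability with a distribution-free error law. The ingredient missing for privacy calibration was the monotone representation \eqref{eq:cdf}.

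\paragraph{Choosing $k$.} With $\rho=0$, a target $\delta$ needs $n=\lceil k/\delta\rceil-1$. The noise needed typically varies with $\ln(1/\delta)$, so a natural measure of waste is $\ln\E U-\E\ln U$. It is below $0.58$ for $k=1$ and below $1/(2k)+1/(12k^2)$ in general. By comparison, the protocol behind \eqref{eq:old} with $\tau=2$ gives up $\ln2\approx0.69$. At $\delta=10^{-9}$ it uses about $140B/\delta$ samples for each candidate, while $k=1$ uses at most $B/\delta$ for the whole sweep, in expectation, if $B$ bounds the support at every level. If a high-probability statement is wanted too, \cref{thm:main} gives $\Pr[\delta_J>t+\rho]\le\Pr[U>t]$ for every $t$.

\subsection{Running Time}

\begin{lemma}[Cost]\label{lem:cost}
In \cref{alg:calibrate} with envelopes of defect $\rho$:
\begin{enumerate}
\item[(a)] The expected number of draws from the $R_j$ is at most $n\max_jB_j$. If $B_j\le A(\delta_j+1/n)$ for all $j$, it is at most $A\,(k\ln(en/k)+n\rho+1)$.
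\item[(b)] There are at most $kM$ calls to \textsc{Step}. If $\lambda_j\le\theta(\delta_j+1/n)$ for all $j$, the expected total number of loop iterations is at most $\theta M(k+n\rho+1)$.
\item[(c)] For the forward chain of any Gaussian mixture, one can take $\theta=5+(1+4\ln n)/\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first bound is immediate. By \cref{thm:main}, the level at the start of round $i$ has expected divergence at most $\min\{1,k/i\}+\rho$. Summing over $i$ gives the second.

(b) A particle makes $\max S-g$ calls, which is the amount by which it reduces the sum of $S$. This sum can fall by at most $kM$. Next, let $N_l\le n$ count the rounds that start at level $l$ or higher. Each produces $g\le l$ with probability at least $\delta_l-\rho$, and $k$ such rounds end the count. So $\delta_l\,\E N_l\le k+n\rho$. By \cref{lem:step}, the expected number of iterations is at most
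\[
\sum_{l=1}^M\lambda_{l-1}\,\E N_l\le\theta\sum_{l=1}^M(\delta_l+1/n)\,\E N_l\le\theta M(k+n\rho+1).
\]

(c) Fix a level and drop its index. The function $F=\ln(P/Q)$ is convex, so under $Q$ it has the law of $\psi(Z)$ as in \cref{sec:rearrange}. By Jensen's inequality, $\psi(0)\le\E_QF\le0$. We have $\lambda=\delta+e^\epsilon Q(F>\epsilon)$, and we may assume that the last term exceeds $1/n$. Then $Q(F>\epsilon)=\Phibar(z)$, where $\psi(z)=\epsilon$, $z>0$ and $z^2\le2(\epsilon+\ln n)$. Convexity gives $\psi(t)-\epsilon\ge\epsilon(t-z)/z$ for $t\ge z$, and so
\[
\delta\ge e^\epsilon\,\E(\psi(Z)-\epsilon)_+\ge\frac{\epsilon e^\epsilon}{z}\,\E(Z-z)_+\ge\frac{\epsilon e^\epsilon\,\Phibar(z)}{z(z+2)}.
\]
The last step follows from the Mills ratio bound $\Phi'(z)/\Phibar(z)\ge(3z+\sqrt{z^2+8})/4$ \citep{sampford1953}. Finally, $z(z+2)\le2z^2+1\le4\epsilon+4\ln n+1$.
\end{proof}

So in the forward direction with $n\rho\le k$, annihilation adds $O(k(1+\ln(en)/\epsilon))$ likelihood evaluations per candidate. We do not prove a general bound on $\theta$ for the reverse direction. If its loop is slow, one can omit the loop and keep every particle with $x<1$. This only increases survival, so $J\le J^*(U+\rho)$ and \cref{cor:privacy} still hold, though the law of $J$ is no longer exact.

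\section{Optimal Black-Box Sample Complexity}\label{sec:lower}

An \textit{$n$-sample procedure} draws at most $n$ samples from the distributions $P_j$ and $Q_j$, at adaptively chosen levels, and outputs a level $J$. At no cost, it may evaluate $x_j$, apply $K_j$, and apply $\bar K_j$ at points where $x_{j-1}<1$. \cref{alg:calibrate} with plain envelopes is such a procedure.

The hard instances are \textit{erasure chains}. Fix a distribution $\gamma$ on $[M]$. At level $j$, draw $g\sim\gamma$. If $g>j$, output $\bot$. Otherwise output $g$ together with a bit that is $1$ under $P_j$ and $0$ under $Q_j$. Here $\delta_j=\gamma([j])$ in both directions, and the end-to-end divergence is exactly $\E\delta_J$. The free operations do not depend on $\gamma$. On these chains, an $n$-sample procedure is therefore a randomized function of $n$ independent draws from $\gamma$.

Let $U_{(1)}\le\dots\le U_{(n)}$ be uniform order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$. For a function $u$, let $\bar u$ be the piecewise linear interpolation of $k\mapsto\E\,u(U_{(k)})$.

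\begin{theorem}[Minimax optimality]\label{thm:lower}
Let $\delta=s/(n+1)$ with $0\le s\le n$. Let $u$ be continuous, concave and nondecreasing on $[0,1]$ with $u(0)=0$, and let $\eta>0$. There is an $M$ with the following property. If an $n$-sample procedure has $\E\delta_J\le\delta$ on every erasure chain with $M$ levels, then
\[
\E\,u(\delta_J)\le\bar u(s)+\eta
\]
on some erasure chain with $\delta_M=1$ and all increments $\delta_j-\delta_{j-1}$ at most $\eta$.
\end{theorem}
\begin{proof}
We use Ramsey's theorem to reduce to procedures that see only the order of the samples, as in \citet{moran1985}. Since the samples are i.i.d., we may assume the procedure is symmetric in them. Fix a small $\zeta>0$ and a large $N\ge1/\eta$. For a set $X=\{t_0<\dots<t_n\}\subseteq[M]$ and $0\le i\le n$, let $q_i(X)$ be the probability that $J\ge t_i$ when the samples are $X\setminus\{t_i\}$. Color $X$ by $(\lfloor q_i(X)/\zeta\rfloor)_{i}$. For $M$ large in terms of $n,N,\zeta$, there are a set $\{h_1<\dots<h_N\}$ and numbers $q_i\in[0,1]$ such that $|q_i(X)-q_i|\le\zeta$ for each of its $(n+1)$-subsets $X$. Let $\gamma$ be uniform on this set.

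Put $b_i(t)=\binom ni t^i(1-t)^{n-i}$ and $f=\sum_iq_ib_i$. This polynomial is $n$-Lipschitz on $[0,1]$. The number of samples below $h_l$ is $\mathrm{Binomial}(n,(l-1)/N)$. Except with probability $\binom{n+1}{2}/N$, the samples and $h_l$ are all distinct. Hence
\[
|\Pr[J\ge h_l]-f(t)|\le\zeta':=\zeta+(n+1)^2/N\qquad\text{for } t\in[(l-1)/N,\ l/N].
\]
For continuous nondecreasing $v$ with $v(0)=0$, we have $\E\,v(\delta_J)=\sum_l\big(v(\tfrac lN)-v(\tfrac{l-1}N)\big)\Pr[J\ge h_l]$. Since $b_i(t)=\Pr[U_{(i)}\le t<U_{(i+1)}]$, it follows that
\[
\Big|\E\,v(\delta_J)-\sum_{i=0}^nq_iW_i(v)\Big|\le\zeta' v(1),\qquad W_i(v)=\int_0^1b_i\,dv=\E\big[v(U_{(i+1)})-v(U_{(i)})\big].
\]

For $v(t)=t$, every $W_i$ is $1/(n+1)$. The privacy constraint therefore gives $\sum_iq_i\le s+(n+1)\zeta'$. For $v=u$, we have $W_i(u)=\E[u'(V_i)]/(n+1)$ with $V_i\sim\mathrm{Beta}(i+1,n+1-i)$. The $V_i$ increase stochastically and $u'$ is nonincreasing, so $u(1)\ge W_0(u)\ge\dots\ge W_n(u)\ge0$. The sum $\sum_iq_iW_i(u)$ is then largest when the $q_i$ are filled in order of $i$. This gives $\E\,u(\delta_J)\le\bar u(s)+(n+2)\zeta' u(1)$. Choose $\zeta$ and $N$ to make the last term at most $\eta$.
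\end{proof}

For $s=k$, \cref{alg:calibrate} has $\E\,u(\delta_J)\ge\E\,u((U_{(k)}-\eta)_+)$ on \textit{every} chain with $\delta_M=1$ and increments at most $\eta$. As $\eta\to0$ this tends to $\bar u(k)$, so the two bounds meet. For $s<1$, take $u(t)=\min\{t/\eta,1\}$. Then \cref{thm:lower} gives $\Pr[\delta_J\ge\eta]\le s+\eta$. With $n+1<1/\delta$, a valid procedure must therefore, on some chain, leave essentially the whole budget unspent with probability about $1-(n+1)\delta$.

The theorem concerns arbitrarily fine sweeps, and its $M$ is very large. It does not restrict procedures that use the structure of the mechanism, to which we now turn.

\section{Support Bounds That Capture Amplification}\label{sec:envelopes}

Fix one level of the forward chain and rescale so that $Q=\calN(\mathbf 0,\I)$. Let $\bfv_i=\bfc_i/\sigma$ and $G_{ij}=\langle\bfv_i,\bfv_j\rangle$, and define
\[
r_i(y)=e^{\langle\bfv_i,y\rangle-G_{ii}/2},\qquad L=P/Q=\sum_i\pi_ir_i,\qquad p_i=\pi_ir_i/L,\qquad F=\ln L.
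\]
Then $p$ is the posterior over modes, and $\nabla F=\sum_ip_i\bfv_i$ is the posterior mean. Let $\nu=(P-e^\epsilon Q)_+$.

The bound $B_{\kappa,\epsilon}$ is attained only when the posterior equals the prior. With strong amplification, the posterior mean at such points is small. The next lemma shows that points with a small posterior mean carry very little excess mass.

\begin{lemma}[Flat region]\label{lem:flat}
For every Gaussian mixture and every $\mu>0$, \ $\nu(\{\|\nabla F\|\le\mu\})\le\dG(\mu,\epsilon)$.
\end{lemma}
\begin{proof}
Let $\mathcal F=\{\|\nabla F\|\le\mu\}$, which we may assume is nonempty. We use the standard device of passing to a Lipschitz minorant,
\[
f(y)=\sup_{z\in\mathcal F}\big\{F(z)+\langle\nabla F(z),y-z\rangle\big\}.
\]
This function is convex and $\mu$-Lipschitz. Since $F$ is convex, $f\le F$, with equality on $\mathcal F$. Hence $\nu(\mathcal F)\le\E_Q(e^f-e^\epsilon)_+$ and $\E_Qe^f\le1$.

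Give $f$ the law of $\psi(Z)$ with $\psi$ nondecreasing and $\mu$-Lipschitz. Then $\omega(z)=e^{\psi(z)-\mu z+\mu^2/2}$ is nonincreasing, and $\E\,\omega(Z+\mu)=\E e^{\psi(Z)}\le1$. Write $\{\psi>\epsilon\}=(t,\infty)$. A nonincreasing and a nondecreasing function of one variable are negatively correlated, so
\[
\E\big[e^{\psi(Z)}\mathbf 1\{Z>t\}\big]=\E\big[\omega(Z+\mu)\mathbf 1\{Z+\mu>t\}\big]\le\Phibar(t-\mu).
\]
Therefore $\E_Q(e^f-e^\epsilon)_+\le\Phibar(t-\mu)-e^\epsilon\Phibar(t)\le\dG(\mu,\epsilon)$.
\end{proof}

We treat the remaining points with two proposals. For $\alpha\ge2$, put $q=\alpha-1$ and $G^+_{ij}=\max\{G_{ij},0\}$. The first proposal is the stretched mixture, and the second draws a correlated \textit{pair} of modes:
\begin{align*}
R&=\sum_i\pi_i\,\calN(\alpha\bfv_i,\I), & \Lambda&=\Big\|\sum_i\pi_i\bfv_i\bfv_i^\top\Big\|_{\mathrm{op}},\\
R'&\propto\sum_{i,j}\pi_i\pi_jG^+_{ij}e^{G_{ij}}\,\calN(\bfv_i+q\bfv_j,\I), & \Gamma&=\max_i\sum_j\pi_jG^+_{ij}e^{G_{ij}-\kappa}.
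\end{align*}

\begin{theorem}[Amplified envelopes]\label{thm:envelope}
Let $\kappa>0$, $\alpha\ge2$, $\mu>0$ and $B=B_{\kappa,\epsilon}(\alpha)$. Wherever $\|\nabla F\|>\mu$,
\[
\nu\le B\,(\Lambda/\mu^2)^{q}\,R\qquad\text{and}\qquad\nu\le B\,(\Gamma/\mu^2)^{q}\,R'.
\]
Each of these is thus an envelope with defect $\dG(\mu,\epsilon)$, provided its constant is at most $1$. Moreover, the estimator $Y=\nu/R$ satisfies
\begin{equation}\label{eq:second}
\E_R[Y^2]\le B\,\big[(\Lambda/\mu^2)^{q}\,\dfwd+\dG(\mu,\epsilon)\big].
\end{equation}
\end{theorem}
\begin{proof}
Maximizing $(L-e^\epsilon)/L^\alpha$ over $L$ gives
\begin{equation}\label{eq:power}
\nu=(L-e^\epsilon)_+\,Q\le B\,e^{-\kappa\alpha q/2}\,L^\alpha Q.
\end{equation}

For the first proposal, Jensen's inequality under $p$ (here we use $q\ge1$) gives
\[
\frac RQ=\sum_i\pi_ir_i^\alpha e^{-\alpha qG_{ii}/2}\ge e^{-\kappa\alpha q/2}L^\alpha\sum_ip_i\Big(\frac{p_i}{\pi_i}\Big)^q\ge e^{-\kappa\alpha q/2}L^\alpha\Big(\sum_i\frac{p_i^2}{\pi_i}\Big)^q .
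\]
By Cauchy--Schwarz, $\sum_ip_i^2/\pi_i$ is at least $1$ and at least $\|\nabla F\|^2/\Lambda$. With \eqref{eq:power}, this shows $Y\le B$ everywhere and $Y\le B(\Lambda/\mu^2)^q$ outside the flat region. Since $\E_R[Y^2]=\int Y\,d\nu$, \cref{lem:flat} gives \eqref{eq:second}.

For the second proposal, put $\omega_{ij}=\pi_jG^+_{ij}e^{G_{ij}-\kappa}$, so that $\sum_j\omega_{ij}\le\Gamma$. Outside the flat region, $\mu^2<\sum_ip_i\sum_jG^+_{ij}p_j$. Apply Jensen's inequality first over $i$ and then over $j$:
\begin{align*}
\mu^{2q}L^\alpha&\le\sum_i\pi_ir_i\Big(\sum_j\pi_jG^+_{ij}r_j\Big)^q
=e^{q\kappa}\sum_i\pi_ir_i\Big(\sum_j\omega_{ij}e^{-G_{ij}}r_j\Big)^q\\
&\le e^{q\kappa}\,\Gamma^{q-1}\sum_{i,j}\pi_i\omega_{ij}\,r_ir_j^qe^{-qG_{ij}}.
\end{align*}
Completing the square shows $r_ir_j^qe^{-qG_{ij}}Q=e^{q(q-1)G_{jj}/2}\,\calN(\bfv_i+q\bfv_j,\I)$. The weights $\pi_i\omega_{ij}$ are proportional to those of $R'$ and sum to at most $\Gamma$. Hence $\mu^{2q}L^\alpha Q\le e^{\kappa\alpha q/2}\,\Gamma^qR'$, and \eqref{eq:power} gives the claim. The defect is bounded by \cref{lem:flat}.
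\end{proof}

Inequality \eqref{eq:second} is a second-moment bound of the kind that \citet{andrew2026} leave open. The envelope constants are $B_{\kappa,\epsilon+h}(\alpha)$, with $h=\ln(\mu^2/\Lambda)$ or $h=\ln(\mu^2/\Gamma)$. This gives a rigorous form of their heuristic that amplification acts like adding $\ln T$ to $\epsilon$: for equally likely orthogonal modes of equal norm, $h=\ln T-\ln(\kappa/\mu^2)$.

\paragraph{Implementation remarks.} Choose $\mu$ so that $\dG(\mu,\epsilon)$ is a small fraction of the target, and then minimize the envelope constant over $\alpha\ge2$. The pair proposal helps most for wide bands, since $\Gamma$ discounts each correlation by $e^{G_{ij}-\kappa}$. Given the $r_i$, its density takes one multiplication by a matrix with the sparsity pattern of $G$.

\section{Sample Complexity for Banded Matrices}\label{sec:banded}

The hypotheses on the modes below hold for one epoch of balls-in-bins sampling with a $w$-banded Toeplitz matrix, when $w\le T^{1/4}$.

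\begin{theorem}\label{thm:banded}
Fix $\epsilon>0$, $a\ge1$ and $k\ge1$. Suppose that there are $T$ equally likely modes, that at least half of them have the maximum norm, and that each coordinate is nonzero in at most $w\le T^{1/4}$ modes. Let $T^{-a}\le\delta\le1/T$. For all sufficiently large $T$:
\begin{enumerate}
\item[(a)] Noise levels with $\kappa\ge\frac12\ln T$ have $\dfwd>\delta$. Those with $\kappa\le\frac12\ln T$ have $\drev\le\delta$.
\item[(b)] On any grid of $M$ levels with $\kappa\le\frac12\ln T$, run \cref{alg:calibrate} in the forward direction with $n=\lceil(k+1)/\delta\rceil-1$ and the envelopes specified in the proof, which have defect $\rho=\delta/(k+1)$. The result is $(\epsilon,\delta)$-DP end to end. In expectation it uses $O(w^{2a+1}\ln^{4a+4}T)$ proposal draws and $O(M\ln T)$ further likelihood evaluations.
\end{enumerate}
The implied constants depend only on $\epsilon$, $a$ and $k$.
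\end{theorem}
\begin{proof}
Put $\epsilon'=\epsilon+\ln T$ and $q_0=\epsilon'/\kappa-1/2$. When $\kappa\le\frac12\ln T$ we have $q_0\ge3/2$.

\textit{A lower bound.} The function $t\mapsto(t-e^\epsilon)_+$ is superadditive on $[0,\infty)$. Applying it to $L=\sum_ir_i/T$ gives $\dfwd\ge\frac12\dG(\sqrt\kappa,\epsilon')$. With $z=q_0\sqrt\kappa$,
\[
\dG(\sqrt\kappa,\epsilon')=\E\big(1-e^{-\sqrt\kappa(Z-z)}\big)_+\ge(1-e^{-1/q_0})\,\Phibar(z+1/z).
\]
If $3/2\le q_0\le2a+1$, then $z=\Theta(\sqrt{\ln T})$, and so
\begin{equation}\label{eq:single}
\dfwd=\Omega\big(e^{-\kappa q_0^2/2}/\sqrt{\ln T}\big).
\end{equation}
At $\kappa=\frac12\ln T$ the right side is $T^{-9/16-o(1)}>\delta$. Monotonicity in the noise gives the first claim of (a).

\textit{The reverse direction.} By Cauchy--Schwarz in each coordinate, $\sum_{i,j}|G_{ij}|\le wT\kappa$ and $\Lambda\le w\kappa/T$. For $\kappa\le\frac12\ln T$, it follows that
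\[
\chi^2:=\E_Q(L-1)^2=T^{-2}\sum_{i,j}(e^{G_{ij}}-1)\le w\kappa e^\kappa/T\le T^{-1/4}\ln T.
\]
We now argue as in \citet{paouris2018}. As $L$ is convex, it has the law of $\psi(Z)$ with $\psi$ convex and nondecreasing. The value $\psi(0)$ is a median, so $|1-\psi(0)|\le\E_Q|L-\psi(0)|\le\E_Q|L-1|\le\chi$. A subgradient $s$ of $\psi$ at $0$ satisfies $s/\sqrt{2\pi}\le\E(\psi(Z)-\psi(0))_+\le\chi$. Thus $\psi(t)\ge1-\chi-\sqrt{2\pi}\chi|t|$ for $t\le0$, and
\[
\drev\le Q(L<e^{-\epsilon})\le\Phibar\Big(\frac{1-e^{-\epsilon}-\chi}{\sqrt{2\pi}\,\chi}\Big)=e^{-\Omega(T^{1/4}/\ln T)}\le\delta .
\]

\textit{The envelopes.} Take $\mu^2=\epsilon^2/(2\epsilon+2\ln(1/\rho))$. Then $\epsilon/\mu-\mu/2\ge\sqrt{2\ln(1/\rho)}$, so $\dG(\mu,\epsilon)\le\rho$. At each level, use the stretched proposal with $q=\min\{q_0,2a+1\}$. If the constant from \cref{thm:envelope} exceeds $1$, use the plain envelope instead. In either case,
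\[
B_j\le A_0\exp\big(\kappa q(q+1)/2-q\epsilon'\big),\qquad A_0=\max\{1,w\ln T/\mu^2\}^{2a+1}=O\big((w\ln^2T)^{2a+1}\big).
\]
If $q=q_0$, the exponent equals $-\kappa q_0^2/2$, and \eqref{eq:single} gives $B_j=O(A_0\sqrt{\ln T})\,\delta_j$. If $q=2a+1\le q_0$, then $\kappa\le\epsilon'/(q+1/2)$. The exponent is then at most $-\epsilon'q^2/(2q+1)\le-(a+1/4)\epsilon'$, so
\begin{equation}\label{eq:small}
B_j\le A_0T^{-a-1/4}\le A_0/n.
\end{equation}
Thus \cref{lem:cost} applies with $A=O(A_0\sqrt{\ln T})$, $\theta=O(\ln T)$ and $n\rho\le1$, which gives both cost bounds. Privacy follows from $k/(n+1)+\rho\le\delta$, part (a), and the proof of \cref{cor:privacy}.
\end{proof}

For fixed $w$, the number of draws is polylogarithmic in $1/\delta$. The earlier support bound gives no asymptotic gain in this regime. Indeed, $\delta_j\le B_j+\rho$ and \eqref{eq:small} show that every level with $q_0\ge2a+1$ already meets the target, so the optimal level has $\kappa=\Omega(\ln T)$. There $B_{\kappa,\epsilon}(\alpha)\ge\dG(\sqrt\kappa,\epsilon)\to1$, because the bound is also valid for a single mode. The count \eqref{eq:old} is then $\Omega(\ln(1/\delta)/\delta)$.

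\subsection{Numerical Values of the Bounds}

\cref{tab:numbers} evaluates the pair envelope at the smallest-$\delta$ settings in Table 1 of \citet{andrew2026}. These have $\epsilon=10$, one epoch, and unit-norm columns proportional to $(1,\frac12,\frac14,\frac18)$. We take $\mu=1.35$, for which the defect is below $1.4\cdot10^{-12}$. If the listed $\sigma$ is the lowest noise level of the grid and the target is $\hat\delta$, then by \cref{lem:cost} the expected number of forward proposal draws is at most about $k$ times the entry in the last column. The annihilation steps are additional. These figures are evaluations of closed-form bounds; we have not run experiments.

\begin{table}[H]
\centering
\begin{tabular}{rrrrrrrr}
\toprule
$T$ & $\sigma$ & $\hat\delta$ & $n_{\text{cert}}$ & $B/\hat\delta$ & $\alpha$ & $b$ & $b/\hat\delta$\\
\midrule
$10$ & $0.57$ & $1.1\cdot10^{-10}$ & $8.9\cdot10^5$ & $1.2\cdot10^4$ & $4.34$ & $8.4\cdot10^{-9}$ & $80$\\
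$100$ & $0.49$ & $1.1\cdot10^{-10}$ & $5.7\cdot10^7$ & $7.8\cdot10^5$ & $3.85$ & $1.2\cdot10^{-8}$ & $110$\\
$1000$ & $0.42$ & $3.6\cdot10^{-10}$ & $3.9\cdot10^8$ & $5.6\cdot10^6$ & $3.33$ & $5.9\cdot10^{-8}$ & $160$\\
\bottomrule
\end{tabular}
\caption{The estimate $\hat\delta$, support bound $B$ and sample count $n_{\text{cert}}$ are those reported by \citet{andrew2026}. The constant $b=B_{\kappa,\epsilon}(\alpha)(\Gamma/\mu^2)^{\alpha-1}$ is from \cref{thm:envelope}. It is computed at their printed two-digit $\sigma$, so the last column is approximate.}
\label{tab:numbers}
\end{table}

\paragraph{Future work.} \cref{thm:main} applies to schemes with exponentially many modes whenever the likelihood ratio and the posterior over modes are tractable. \cref{thm:envelope} holds for them too, but it treats a whole participation pattern as one mode, and we expect it to be weak when examples participate many times independently. Any better envelope for those schemes can be used in \cref{alg:calibrate} with no change to the privacy proof.

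\end{document}
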